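# Dynamic Truth Discovery with Noisy and Delayed Workers: The Exact Adaptivity Gap and Approximation Threshold for Independent Gauss–Markov Truths

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsensing platform that tracks time-varying quantities must decide whom to hire and when, although reports are noisy, arrive late and out of order, and draw on one budget. In this paper, we determine the exact approximability of this problem for independent Wiener or Ornstein–Uhlenbeck truths, known prices, a budget on expected spending, and Gaussian reports that carry their own precision. Workers are independent, and each has an arbitrary joint law of delay and precisions. For the time-averaged $q$-th power of the error, choosing workers in advance and hiring each at an independent uniformly random time loses a factor of at most $\Gamma(2+q/2)$ against the best adaptive policy. This factor is $3\sqrt{\pi}/4\approx1.329$ for the mean absolute error and $2$ for the mean squared error. For fixed $q$, a randomized polynomial-time algorithm that samples from the workers' laws attains it up to any $\varepsilon>0$. The constant is optimal in two senses: nonadaptive policies cannot guarantee a smaller one, and approximating the optimum within a smaller one is NP-hard. The proof uses Feller's branching diffusion to write the Kalman error as an exact coverage probability. The method also gives a $17$-approximation for the time-averaged worst-case absolute error of Lipschitz and Hölder truths. For mean-reverting truths and finitely many worker types in unlimited supply, the sharp factor remains attainable with unknown laws, up to cumulative regret $O(\sqrt{T\ln T})$ over a horizon $T$ with proportional budget.**

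***Index Terms*—Mobile crowdsensing, dynamic truth discovery, Kalman filtering, adaptivity gap, hardness of approximation.**

## I. Introduction

Mobile crowdsensing (MCS) is often used to monitor quantities that change while they are being measured, such as traffic or air quality. The value of a report then depends on its noise, on its age when it arrives, and on which other reports the platform holds. Recruitment has to weigh all three.

Liu *et al.* [1] combined these effects in one model. Their workers have sensor errors, add privacy noise task by task, and take random times to respond. Their platform hires $K$ workers per round, waits for the slowest, and learns worker qualities with a combinatorial bandit. Its selection criterion comes from an error bound with one nonnegative term per hired worker. That bound increases when a worker is added, so it cannot say how many workers to hire. The authors leave a variable number of workers as a direction for future work.

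Once the number of workers is free, there is little reason to keep rounds. A platform could replace a late worker, pause after a precise report, or send a fast noisy worker while a slow accurate one is still out. The state of this control problem contains the precision and age of every received report, together with the waiting time of every outstanding one. We ask how much this freedom is worth, and how much of it an efficient algorithm can obtain.

### A. Contributions of Our Work

We measure the actual tracking error and compare against all adaptive policies. Throughout, prices are known, the budget constrains expected spending, and each report reveals its Gaussian noise level. Delays and noise levels are independent across workers and independent of the truths. Put

$$\rho=\Gamma(2+q/2),$$

where $q>0$ is the exponent of the error. The first three contributions concern independent Wiener or Ornstein–Uhlenbeck (OU) truths with known parameters.

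- *Exact Accuracy Formula:* We write the error of the optimal estimator as the expected uncovered mass in a coverage problem (Theorem 1). This yields a log-convex recruitment criterion.
- *Exact Adaptivity Gap:* Every adaptive policy is matched within the factor $\rho$ by a schedule that ignores all feedback (Theorem 2). This holds for every horizon, every budget, and all laws of delay and precision. The factor cannot be lowered, even for one task (Theorem 4).
- *Exact Approximation Threshold:* With sampling access to the workers' laws, the ratio $\rho+\varepsilon$ is attainable in randomized polynomial time (Theorem 3). The ratio $\rho-\varepsilon$ is NP-hard (Theorem 5).
- *Adversarial Truths and Unknown Qualities:* For truths with a known concave modulus of continuity, including the slope-bounded truths of [1], we obtain ratio $17$ for the time-averaged worst-case absolute error (Theorem 6). For mean-reverting truths and finitely many worker types in unlimited supply, an optimistic policy attains ratio $\rho$ up to an additive $O(\sqrt{\ln T/T})$ without knowing the workers' laws (Theorem 7).

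### B. Paper Organization

Section II reviews earlier work and Section III describes the system. Section IV derives the accuracy formula and states the optimization problem. Section V gives the recruitment algorithm, Section VI proves its guarantees and the matching lower bounds, and Section VII concludes.

## II. Related Work

The closest results concern exact measurements, for which the relevant quantity is the age of the latest report. Cohen *et al.* [2] studied probes that each test a subset of elements. They showed that the best memoryless schedule solves a convex program, that it is within a factor $2$ of optimal, and that exact optimization is NP-hard. Kadota *et al.* [3] and Tripathi and Modiano [4] proved factor-$2$ guarantees for randomized age-of-information scheduling. Saurav and Vaze [5] gave competitive bounds with random transmission times. Ramakanth *et al.* [6] compared age with estimation error for exactly observed, correlated Wiener sources, with a factor that depends on their covariance. Ornee and Sun [7] solved the sampling problem for an OU source behind a single queue. With noisy reports, the error depends on the whole history, and the reduction to age is lost.

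For noisy measurements, Dance and Silander [8] proved threshold optimality and indexability for scalar Kalman filters with two observation actions and no delay. Le Ny *et al.* [9] treated continuous observation, where rapid open-loop switching approaches a convex lower bound. Choe and Han [10] optimized the rates of Poisson measurements through surrogate dynamics. For general linear systems, Kalman sensor selection admits no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [11]. We know of no earlier universal ratio against adaptive policies for discrete reports with arbitrary precisions and random delays.

Several of our tools are classical. The link between Riccati equations and squared Bessel processes is in Pitman and Yor [12] and belongs to Ray–Knight theory [13, Ch. XI]. Comparing a policy with independent choices that have the same marginals is the correlation-gap method [14], [15]. Its usual $1-1/e$ bound concerns covered mass and gives no ratio for uncovered mass. We also use dependent rounding [16], [17], the Frank–Wolfe method [18], and a hardness theorem of Feige, Lovász, and Tetali [19]. Theorem 6 uses the weights of Sacks and Ylvisaker [20] and Le Cam's two-point method [21]. Theorem 7 uses upper confidence bounds [22].

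In summary, the new step is to apply the correlation-gap comparison separately to the rescalings of each path of a branching diffusion. Along these rescalings, noise and delay both act monotonically, and this gives the sharp constant. Table I lists the main notation.

**TABLE I. Main Notations**

| Notation | Description |
|---|---|
| $I,\ N,\ T,\ B$ | Numbers of workers and tasks, horizon, budget |
| $X_n,\ \theta_n,\ \beta_n$ | Truth, mean-reversion rate, and weight of task $n$ |
| $c_i,\ \tau_i,\ p_{i,n}$ | Price, delay, and precisions of worker $i$ |
| $s_i,\ y_i$ | Hiring time and hiring probability of worker $i$ |
| $\gamma,\ \rho$ | $q/2$ and $\Gamma(2+\gamma)$ |
| $\kappa$ | $q$-th absolute moment of a standard normal variable |

## III. System Overview

The platform monitors $N$ tasks during $[0,T]$. Their truths satisfy

$$dX_n(t)=-\theta_nX_n(t)\,dt+dW_n(t),\qquad X_n(0)=0,\tag{1}$$

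where the $\theta_n\ge0$ are known and the $W_n$ are independent standard Wiener processes. Task $n$ has weight $\beta_n>0$. Other volatilities reduce to (1) by rescaling weights and precisions.

There are $I$ workers. Worker $i$ has price $c_i>0$ and can be hired at most once, and $c_{\max}=\max_ic_i$. A participant who accepts several, possibly overlapping, requests with independent outcomes is listed several times. We write $s_i$ for the hiring time, with $s_i=\infty$ if $i$ is never hired.

A *policy* is driven by events. At time $0$, and after each hire or arrival, it may name an unused worker and a hiring time no earlier than the present. This choice is a measurable function of its observations and an independent random seed, and it is carried out unless a report arrives first. Reports due at the current instant are delivered before the next decision. At every time $t$, the policy also outputs estimates $\hat X_n(t)$ based on what it has received. A policy is *nonadaptive* if its hiring times depend only on the seed.

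## IV. Design Details and Problem Formulation

### A. Data Collection

Worker $i$ has a random *mark*

$$(\tau_i,p_{i,1},\dots,p_{i,N})\in[0,\infty]\times[0,\infty)^N$$

with law $\mu_i$. Marks are independent across workers and independent of the truths. The coordinates of one mark may be arbitrarily dependent.

At time $s_i+\tau_i$, the platform receives the mark and, for each $n$ with $p_{i,n}>0$, the reading

$$Y_{i,n}=X_n(s_i)+p_{i,n}^{-1/2}\,G_{i,n}.$$

The $G_{i,n}$ are standard normal and independent of each other and of everything else. A report with $\tau_i=\infty$ is lost.

For example, the mean of $D$ samples with sensor variance $\xi^2$ and privacy variance $\sigma^2$, as in [1], has precision $D/(\xi^2+\sigma^2)$. That paper estimates the noise level from the samples, whereas we assume it is delivered exactly.

### B. Truth Discovery

Let $\mathcal R_t=\{i:s_i+\tau_i\le t\}$. The *Kalman estimate* at time $t$ sorts these reports by sensing time and filters them as though their times and precisions had been fixed in advance. Let $P_n(t)$ be the resulting variance for $X_n(t)$, and put

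$$V_t=\kappa\sum_n\beta_nP_n(t)^\gamma .$$

***Lemma 1:*** For every hiring rule, the Kalman estimate minimizes $\sum_n\beta_n\mathbb E|\hat X_n(t)-X_n(t)|^q$, and the minimum is $\mathbb EV_t$.

*Proof:* Condition on the seed and on all marks. The identity, sensing time, and arrival time of each report are then determined by the readings that arrived before it, and its noise variables have not yet been used. For a given truth $x$, the likelihood of the readings received by time $t$ is therefore, up to a factor free of $x$,

$$\prod_{i\in\mathcal R_t}\ \prod_{n:\,p_{i,n}>0}\exp\Big(-\tfrac12p_{i,n}\big(Y_{i,n}-x_n(s_i)\big)^2\Big).\tag{2}$$

This is the likelihood of a fixed design. Hence the posterior of $X_n(t)$ is Gaussian, with the Kalman mean and variance $P_n(t)$. Its mean depends only on received reports and minimizes every absolute moment of the error. ∎

### C. Accuracy Analysis

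Let $Z$ be an auxiliary *Feller diffusion*, independent of the system:

$$dZ(a)=\sqrt{2Z(a)}\,dW(a),\qquad Z(0)=1.$$

It is continuous and nonnegative, and it is absorbed at zero at a time $\zeta\in(0,\infty)$ [13, Ch. XI]. For $u>0$, set

$$\ell(a)=uZ(a/u),\qquad w_n(u)=\exp\Big(-\theta_nu-\theta_n^2u^2\int_0^\infty Z(a)\,da\Big).$$

Define a measure $\nu$ on triples $(n,Z,u)$ by

$$\int g\,d\nu=\frac{\kappa}{\Gamma(\gamma)}\sum_n\beta_n\,\mathbb E_Z\int_0^\infty g(n,Z,u)\,w_n(u)\,u^{\gamma-1}du.\tag{3}$$

For each triple, let

$$z_i(a)=\mathbf 1\{\tau_i\le a\}\big(1-e^{-p_{i,n}\ell(a)}\big),\qquad m_i=\frac1T\int_0^\infty\mathbb E_{\mu_i}z_i(a)\,da,\qquad m_0=\frac{u\zeta}{T},\tag{4}$$

with $z_i(a)=0$ for $a<0$. One may read $z_i(a)$ as the probability that a request of age $a$ covers the triple.

***Theorem 1:*** For all hiring times and marks, and all $t>0$,

$$V_t=\int\mathbf 1\{Tm_0\le t\}\prod_{i=1}^I\big(1-z_i(t-s_i)\big)\,d\nu.\tag{5}$$

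*Proof:* Fix a task and drop its index. Put $a_i=t-s_i$ for $i\in\mathcal R_t$. Temporarily give $X(0)$ the prior variance $1/(\theta+K)$, where $K>0$. For $s\le t$, let $P(s)$ be the variance of $X(s)$ given the reports of $\mathcal R_t$ sensed by time $s$. Between sensing times, $P'=1-2\theta P$. Thus $H=1/P-\theta$ starts from $K$, satisfies

$$H'=\theta^2-H^2,$$

and jumps by $p_i$ at $s_i$. In particular, $H\ge0$.

The process $\ell$ starts at $u$ and solves the same equation as $Z$. For $0\le a\le t$, consider

$$U_a=\exp\Big(-H(t-a)\ell(a)-\theta^2\int_0^a\ell-\sum_{i\in\mathcal R_t:\,a_i<a}p_i\ell(a_i)\Big).$$

At $a=a_i$, the jump of the sum cancels the jump of the first term, so $U$ is continuous. Elsewhere, Itô's formula gives it the drift $U\ell\,(H'+H^2-\theta^2)=0$. Since $0\le U\le1$, it is a martingale, and

$$e^{-uH(t)}=\mathbb E_Z\exp\Big(-K\ell(t)-\theta^2\int_0^t\ell-\sum_{i\in\mathcal R_t}p_i\ell(a_i)\Big).$$

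Let $K\to\infty$. The variance $P(t)$ tends to its value for $X(0)=0$, and $e^{-K\ell(t)}$ tends to $\mathbf 1\{u\zeta\le t\}$. On that event, $\int_0^t\ell=u^2\int_0^\infty Z$. Therefore

$$e^{-u/P(t)}=\mathbb E_Z\Big[w(u)\,\mathbf 1\{u\zeta\le t\}\prod_{i\in\mathcal R_t}e^{-p_i\ell(a_i)}\Big].$$

Now use $P^\gamma=\Gamma(\gamma)^{-1}\int_0^\infty u^{\gamma-1}e^{-u/P}du$ and sum over tasks. ∎

We need two properties of (4). First, $\ell$ vanishes from age $Tm_0$ onward, so

$$z_i(a)=0\ \text{ for }a\ge Tm_0,\qquad 0\le m_i\le m_0.\tag{6}$$

Second, for fixed $(n,Z)$, the substitution $a=ur$ gives

$$\frac{m_i(u)}u=\frac1T\int_0^\infty\mathbb E_{\mu_i}\Big[\mathbf 1\{\tau_i\le ur\}\big(1-e^{-p_{i,n}uZ(r)}\big)\Big]dr .$$

The delay factor and the noise factor are both nondecreasing in $u$. Since $m_0$ is linear in $u$,

$$m_i(\alpha u)\ge\alpha\,m_i(u)\qquad(\alpha\ge1,\ 0\le i\le I).\tag{7}$$

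### D. Problem Formulation

***Definition 1 (Tracking Error):*** The error of a policy $\pi$ is

$$\mathrm{Err}(\pi)=\frac1T\int_0^T\sum_n\beta_n\,\mathbb E|\hat X_n(t)-X_n(t)|^q\,dt.$$

For $q=1$ and $\beta_n=1/N$, this is the mean absolute error of [1], in expectation and averaged over time.

***Definition 2 (Optimal Error):*** Let $y_i=\Pr\{s_i<\infty\}$. A policy is *feasible* if $y$ belongs to

$$\mathcal Y=\Big\{y\in[0,1]^I:\sum_ic_iy_i\le B\Big\}.$$

We write $\mathrm{OPT}$ for the infimum of $\mathrm{Err}$ over all feasible policies.

Policies that respect the budget with certainty are feasible, so they are included in this benchmark.

## V. Blind Recruitment Framework for MCS

### A. Winning Worker Set Determination

Write $y\cdot m=\sum_{i\ge1}y_im_i$. Our recruitment criterion is

$$F(y)=\int(1-m_0)_+\,e^{-y\cdot m}\,d\nu,\qquad y\in[0,\infty)^I.\tag{8}$$

We minimize $F$ over $\mathcal Y$ and round the solution by the following standard procedure [16], [17].

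***Lemma 2:*** Given $y\in[0,1]^I$, one can sample in polynomial time a set $S$ with $\Pr\{i\in S\}=y_i$ and total price less than $\sum_ic_iy_i+c_{\max}$, such that

$$\mathbb E\prod_{i\in S}(1-x_i)\le e^{-y\cdot x}\qquad\text{for all }x\in[0,1]^I.\tag{9}$$

*Proof:* While two coordinates $i,j$ are fractional, consider the line through $y$ in direction $e_i/c_i-e_j/c_j$. Move to one of its two endpoints in the cube, with probabilities that preserve the mean. This preserves the total price and makes a coordinate integral. The function $\prod_k(1-y_kx_k)$ is concave along the line, so its expectation does not increase. Round the last fractional coordinate, if there is one, with its own probability. The function is linear in that coordinate, and the price rises by less than $c_{\max}$. Finally, $\prod_k(1-y_kx_k)\le e^{-y\cdot x}$ at the initial point. ∎

### B. Hiring Times

***Definition 3 (Blind Schedule):*** The policy $\mathrm{Blind}(y)$ draws $S$ as in Lemma 2. It hires each member of $S$ at an independent uniform time in $[0,T]$ and publishes the Kalman estimate.

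### C. Complete Framework

The criterion can be evaluated without simulating $Z$. In the *Poisson experiment at $y$*, we replace worker $i$ by $\mathrm{Poisson}(y_i)$ independent copies, hire all copies at independent uniform times, and compute $V_t$ at an independent uniform $t\in[0,T]$. Lemma 3 below shows that the outcome has mean $F(y)$.

**Algorithm 1: Blind Recruitment**

**Input:** Prices, budget, horizon, task parameters, samplers for the $\mu_i$, and $\delta\in(0,1)$.

1. Set $y=0$ and $\eta=\delta/(8I^2)$.
2. Repeat $\lceil\eta^{-1}\ln(2I/\delta)\rceil$ times:
   - Using Poisson experiments, compute estimates $\hat f$ of $\ln F$ at $y$ and at each $y+\eta e_i$, to accuracy $\eta^2$.
   - Put $g_i=\big(\hat f(y+\eta e_i)-\hat f(y)\big)/\eta$.
   - Solve the fractional knapsack problem $v\in\arg\min_{v'\in\mathcal Y}g\cdot v'$.
   - Set $y\leftarrow(1-\eta)y+\eta v$.
3. Run $\mathrm{Blind}(y)$.

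## VI. Performance Analysis

### A. Upper Bound on the Approximation Ratio

***Lemma 3:*** Let $\bar V=T^{-1}\int_0^T\mathbb EV_t\,dt$.

1. Every policy with hiring probabilities $y$ has $\bar V\ge\int(1-m_0-y\cdot m)_+\,d\nu$.
2. $\mathrm{Blind}(y)$ has $\bar V\le F(y)$, and the Poisson experiment has mean $F(y)$.

*Proof:* Fix a triple. The mark of worker $i$ affects nothing before $i$ is hired, so it is independent of $s_i$. Hence

$$\frac1T\int_0^T\mathbb E\,z_i(t-s_i)\,dt\le y_im_i .$$

The integrand of (5) is nonnegative and is at least $1-\mathbf 1\{t<Tm_0\}-\sum_iz_i(t-s_i)$. Consequently,

$$\frac1T\int_0^T\mathbf 1\{Tm_0\le t\}\,\mathbb E\prod_i\big(1-z_i(t-s_i)\big)\,dt\ \ge\ (1-m_0-y\cdot m)_+ .\tag{10}$$

Integration against $\nu$ proves the first claim.

For the second, suppose $Tm_0\le t\le T$ and let $s_i$ be uniform on $[0,T]$. By (6), $\mathbb E\,z_i(t-s_i)=m_i\le1$. Given $S$, the product in (5) thus has mean $\prod_{i\in S}(1-m_i)$. By (9), its overall mean is at most $e^{-y\cdot m}$. With Poisson numbers of copies, it equals $e^{-y\cdot m}$. Finally, the indicator in (5) has time average $(1-m_0)_+$. ∎

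No pointwise comparison of these two bounds is possible, because $(1-x)_+$ vanishes where $e^{-x}$ does not. Property (7) allows a comparison after integration over $u$.

***Lemma 4:*** Let $w:(0,\infty)\to[0,1]$ be nonincreasing. Let $\varphi:(0,\infty)\to(0,\infty)$ be such that $\varphi(u)/u$ is nondecreasing. Then

$$\int_0^\infty e^{-\varphi(u)}w(u)u^{\gamma-1}du\le\Gamma(2+\gamma)\int_0^\infty\big(1-\varphi(u)\big)_+w(u)u^{\gamma-1}du .$$

*Proof:* The function $\varphi$ tends to $0$ at $0$ and grows at least linearly at infinity. So both integrals are finite, and $u_0=\sup\{u:\varphi(u)\le1\}$ lies in $(0,\infty)$. Monotonicity of $\varphi(u)/u$ gives

$$\varphi(u)\le u/u_0\ \ \text{for }u<u_0,\qquad\varphi(u)\ge u/u_0\ \ \text{for }u>u_0 .$$

Put $\psi(x)=e^{-x}-\rho(1-x)_+$. Since $\rho>1$, this function increases on $[0,1]$ and decreases on $[1,\infty)$. Therefore $\psi(\varphi(u))\le\psi(u/u_0)$ for $u\ne u_0$.

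Moreover, $\psi$ changes sign exactly once, from negative to positive, at some $x_0\in(0,1)$. As $w$ is nonincreasing, $w(u)\psi(u/u_0)\le w(x_0u_0)\psi(u/u_0)$ for all $u$. It follows that

$$\int_0^\infty\psi(\varphi(u))\,w(u)\,u^{\gamma-1}du\le w(x_0u_0)\,u_0^\gamma\Big(\Gamma(\gamma)-\frac{\rho}{\gamma(\gamma+1)}\Big)=0 .\qquad∎$$

***Theorem 2:*** In the model of Sections III and IV, let $\pi$ be any policy and let $y$ be its hiring probabilities. For every $q>0$,

$$\mathrm{Err}(\mathrm{Blind}(y))\le F(y)\le\Gamma(2+q/2)\,\mathrm{Err}(\pi).\tag{11}$$

*Proof:* The first inequality follows from Lemmas 1 and 3. For fixed $(n,Z)$, the weight $w_n$ is nonincreasing, and $\varphi=m_0+y\cdot m$ satisfies the hypothesis of Lemma 4 by (7). Integrating that lemma over $(n,Z)$ and using $(1-m_0)_+\le e^{-m_0}$, we get

$$F(y)\le\int e^{-\varphi}\,d\nu\le\rho\int(1-\varphi)_+\,d\nu\le\rho\,\mathrm{Err}(\pi).$$

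The last step uses Lemmas 1 and 3 again. ∎

*Remark 1:* Given $y$, the blind schedule does not depend on $q$ or on the weights. It therefore matches $\pi$ for every task and every exponent simultaneously. It also preserves each worker's hiring probability, and hence every constraint on expected participation.

In the next theorem, arithmetic, elementary functions, and random draws have unit cost.

***Theorem 3:*** Fix $q>0$. For every $\varepsilon\in(0,1)$, Algorithm 1 can be run in time polynomial in $I$, $N$, and $1/\varepsilon$ to give a feasible nonadaptive policy with error at most $(\rho+\varepsilon)\mathrm{OPT}$. Its spending is always less than $B+c_{\max}$.

*Proof:* We establish smoothness, bound the number of samples, and then analyze the iteration.

*Smoothness.* Let $f=\ln F$. Normalize the integrand of (8) to a probability measure. By (6), this measure is concentrated where all $m_i\in[0,1]$. The gradient of $f$ is minus the mean of $m$ under it, and the Hessian is the covariance of $m$. Hence

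$$-1\le\partial_if\le0,\qquad0\le d^{\top}\nabla^2f\,d\le\|d\|_1^2 .\tag{12}$$

*Sampling.* Substituting $u=\alpha u'$ in (3) and using (7) gives

$$F(y/\alpha)\le\alpha^\gamma F(y)\qquad(\alpha\ge1).\tag{13}$$

Every outcome of a Poisson experiment is at most $V_{\max}=\kappa\sum_n\beta_n(\operatorname{Var}X_n(T))^\gamma$. The function $t\mapsto\operatorname{Var}X_n(t)$ is concave and vanishes at $0$, so $F(0)\ge V_{\max}/(\gamma+1)$. For $y\in[0,2]^I$, (12) and (13) then give

$$F(y)\ge\frac{F(y/(2I))}{(2I)^\gamma}\ge\frac{F(0)}{e(2I)^\gamma}\ge\frac{V_{\max}}{e(\gamma+1)(2I)^\gamma}.\tag{14}$$

By Hoeffding's inequality, polynomially many experiments make all the estimates accurate, except with probability $\delta/(e(2I)^\gamma)$.

*Iteration.* When the estimates are accurate, (12) gives $\|g-\nabla f(y)\|_\infty\le3\eta$. Let $y^*$ minimize $f$ on $\mathcal Y$, and let $E=f(y)-f(y^*)$. Convexity and the choice of $v$ give $\nabla f(y)\cdot(v-y)\le-E+3\eta I$. By (12), the next gap is at most

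$$(1-\eta)E+3\eta^2I+\tfrac12\eta^2I^2\le(1-\eta)E+4\eta^2I^2 .$$

The initial gap is at most $I$, so the final gap is at most $\delta/2+4\eta I^2=\delta$.

If some estimate fails, we still have $y\in\mathcal Y$, and $F(y)\le F(0)\le e(2I)^\gamma F(y^*)$ by (14). Thus $\mathbb EF(y)\le(e^\delta+\delta)F(y^*)$. Theorem 2 gives $F(y^*)\le\rho\,\mathrm{OPT}$. Take $\delta=\varepsilon/(3\rho)$ and apply Lemmas 1–3. ∎

*Remark 2:* The budget can also be enforced with certainty. If prices are equal and $B$ is a multiple of the price, Lemma 2 already does so. Otherwise, when $B>c_{\max}$, multiply $y$ by $1-c_{\max}/B$ before rounding. By (13), the ratio grows by a factor of at most $(1-c_{\max}/B)^{-\gamma}$.

### B. Matching Lower Bounds

In this subsection, $\theta_n=0$ and $\beta_n=1/N$. Let $J(t,a)$ be the number of hires during $[t-a,t]$.

***Lemma 5:*** For every $\varepsilon>0$, there are $\eta\in(0,1/4)$ and an integer $k_0\ge2$ such that the following holds for all $k,T\ge k_0$. Suppose that a policy hires at most $(1+\eta)kT$ workers in expectation. Suppose also that, for all $0<a<t\le T$, the expected fraction of tasks with no received reading sensed in $[t-a,t]$ is at least $\mathbb E(1-1/k)^{J(t,a)}-\eta$. Then its error is at least $(1-\varepsilon)\kappa\,\Gamma(1+\gamma)$.

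*Proof:* A task with no such reading has $P_n(t)\ge a$. Each hire contributes at most $a$ to $\int_a^TJ(t,a)\,dt$, so the average of $\mathbb EJ(t,a)$ over $t\in[a,T]$ is at most $(1+\eta)kaT/(T-a)$. Use $P^\gamma=\int_0^\infty\gamma a^{\gamma-1}\mathbf 1\{P\ge a\}\,da$, Lemma 1, and Jensen's inequality. For any $A<T$, they give

$$\frac{\mathrm{Err}}\kappa\ge\int_0^A\gamma a^{\gamma-1}\Big[\Big(1-\frac aT\Big)\Big(1-\frac1k\Big)^{(1+\eta)kaT/(T-a)}-\eta\Big]da .$$

As $\eta\to0$ and $k,T\to\infty$, the bracket tends to $e^{-a}$ uniformly on $[0,A]$. It suffices to choose $A$ large first. ∎

***Theorem 4:*** For every $q>0$ and $\varepsilon>0$, there is an instance with one Wiener task and identical workers on which every nonadaptive policy has error at least $(\rho-\varepsilon)\mathrm{OPT}$.

*Proof:* Apply Lemma 5 with a small $\varepsilon'>0$, and take integers $k,T\ge k_0$. Use $I=\lfloor(1+\eta)kT\rfloor$ workers of price $1$, and let $B=I$. Each worker has precision $k$. The delay is $0$ with probability $1/k$ and $\infty$ otherwise.

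For a nonadaptive policy, the probability of receiving no reading from $[t-a,t]$ is exactly $\mathbb E(1-1/k)^{J(t,a)}$. Its error is therefore at least $(1-\varepsilon')\kappa\Gamma(1+\gamma)$.

An adaptive policy can hire, at each time $0,1,\dots,T-1$, until one worker answers. For fixed $\eta$ and $k$, Chernoff's bound shows that it runs out of workers with probability $e^{-\Omega(T)}$. Otherwise $P(t)\le1/k+t-\lfloor t\rfloor$, and in all cases $P(t)\le T$. Hence

$$\mathrm{OPT}\le\kappa\int_0^1(a+1/k)^\gamma da+\kappa T^\gamma e^{-\Omega(T)} .$$

As $T\to\infty$ and then $k\to\infty$, the right side tends to $\kappa/(1+\gamma)$. Since $(1+\gamma)\Gamma(1+\gamma)=\rho$, the claim follows. ∎

For computational hardness, we use the following result of Feige, Lovász, and Tetali [19], stated for set systems.

> For all constants $C,\eta>0$, it is NP-hard to distinguish the following two cases, given a set system and an integer $k$.
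>
> (Yes) Some $k$ sets cover all elements.
>
> (No) For every $1\le j\le Ck$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\eta$ of the elements.

***Theorem 5:*** Fix $q>0$ and $0<\varepsilon<\rho-1$. It is NP-hard to approximate $\mathrm{OPT}$ within the factor $\rho-\varepsilon$. This holds even for Wiener truths, unit prices, zero delays, and deterministic precisions. No polynomial-time randomized policy, adaptive or not, guarantees this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof:* Apply Lemma 5 with a small $\varepsilon'>0$, and put $T=k_0$ and $C=\ln(1/\eta)$. We may assume that $k$ exceeds any prescribed constant, since smaller $k$ can be handled by enumeration. Create one task per element and $T$ workers per set. A worker has precision $k$ on the tasks of its set and $0$ elsewhere. Let $B=kT$.

In the Yes case, hire a copy of the cover at each time $0,1,\dots,T-1$. This gives $\mathrm{OPT}\le\kappa\int_0^1(a+1/k)^\gamma da$.

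In the No case, any $j$ workers leave at least a fraction $(1-1/k)^j-\eta$ of the tasks unobserved. For $j\le Ck$, this follows from the promise. For $j>Ck$, the stated fraction is nonpositive. Lemma 5 therefore applies to every feasible policy, and $\mathrm{OPT}\ge(1-\varepsilon')\kappa\Gamma(1+\gamma)$. For small $\varepsilon'$ and large $k$, the ratio of the two bounds exceeds $\rho-\varepsilon/2$.

Finally, suppose that a polynomial-time policy has ratio $\rho-\varepsilon$. By Lemma 1, its value $\bar V$ lies between $\mathrm{OPT}$ and $(\rho-\varepsilon)\mathrm{OPT}$. Since $V_t\le\kappa T^\gamma$ and $T$ is constant, simulation estimates $\bar V$ accurately enough to separate the two cases with bounded error. ∎

### C. Adversarial Ground Truth

We now drop the prior (1). Let $\omega_n:[0,\infty)\to[0,\infty)$ be a known concave increasing bijection. The truth may be any function satisfying

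$$x_n(0)=0,\qquad|x_n(s)-x_n(t)|\le\omega_n(|s-t|).$$

The slope bound of [1] is the case $\omega_n(a)=La$. Define

$$r_n(t)=\sup_x\mathbb E_x|\hat x_n(t)-x_n(t)|,\qquad\mathrm{Err}^{\rm wc}=\frac1T\int_0^T\sum_n\beta_nr_n(t)\,dt .$$

A feasible policy must meet the expected budget under every truth.

***Theorem 6:*** Given samplers for the $\mu_i$ and unit-cost evaluation of the $\omega_n$, a feasible nonadaptive policy whose $\mathrm{Err}^{\rm wc}$ is at most $17$ times the adaptive optimum can be computed in randomized polynomial time.

*Proof:* Replace the triples by pairs $(n,h)$ with $h>0$, and set

$$d\nu=\beta_n\,dh,\qquad\ell(a)=\tfrac12\big(h-\omega_n(a)\big)_+^2,\qquad m_0=\omega_n^{-1}(h)/T .$$

Define $z_i$, $m_i$, and $F$ by (4) and (8). Property (6) is immediate. Property (7), with $h$ in place of $u$, follows by substituting $a=\alpha a'$ and using $\omega_n(\alpha a')\le\alpha\omega_n(a')$. The right side of (5) becomes

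$$V_t=\sum_n\beta_n\int_0^{\omega_n(t)}e^{-d_n(h)^2/2}\,dh,\qquad d_n(h)^2=\sum_{i\in\mathcal R_t}p_{i,n}\big(h-\omega_n(t-s_i)\big)_+^2 .$$

The proofs of Lemma 3 and (10) apply to this $V_t$ unchanged. Fix a task and drop its index.

*Upper bound.* Hire as in $\mathrm{Blind}(y)$, and condition on the hiring times and marks. Let $h^*$ be the largest $h\le\omega(t)$ with $d(h)\le1$. If $h^*=\omega(t)$, output $0$, which has error at most $h^*$.

Otherwise $d(h^*)=1$. Average the readings with weights $g_i=p_i(h^*-\omega(t-s_i))_+$, and let $g=\sum_ig_i$. The standard deviation of this average is $1/g$. Its absolute bias is at most $\sum_ig_i\omega(t-s_i)/g=h^*-1/g$. The mean absolute error is again at most $h^*$.

For $h\le h^*$, we have $d(h)\le h/h^*$. Thus

$$\int_0^{\omega(t)}e^{-d(h)^2/2}dh\ge h^*\int_0^1e^{-x^2/2}dx\ge0.855\,h^* .$$

By Lemma 3, this policy has $\mathrm{Err}^{\rm wc}\le F(y)/0.855$.

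*Lower bound.* Take any feasible policy $\pi$ with finite error, and let $y\in\mathcal Y$ be its hiring probabilities under the zero truth. For $h\le\omega(t)$, consider the truths $\pm(h-\omega(|s-t|))_+$ on this task, with all other tasks zero. They are admissible because $\omega$ is subadditive. By (2), their likelihood ratios $L_\pm$ against the zero truth satisfy $\sqrt{L_+L_-}=e^{-d(h)^2/2}$. The triangle and Cauchy–Schwarz inequalities give

$$r(t)\ge h\,\mathbb E_0\min(L_+,L_-)\ge\frac h2\big(\mathbb E_0e^{-d(h)^2/2}\big)^2 .$$

Let $\bar r$ be the time average of $r$, and let $\varphi=m_0+y\cdot m$. Jensen's inequality and (10) yield

$$\bar r\ge\frac h2\big(1-\varphi(h)\big)_+^2\qquad\text{for all }h>0 .$$

In particular, $\bar r>0$. At $h_1=4.5\,\bar r$, we get $\varphi(h_1)\ge1/3$. By (7), $\varphi(h)\ge h/(3h_1)$ for $h\ge h_1$, so

$$\int_0^\infty e^{-\varphi(h)}dh\le h_1(1+3e^{-1/3})\le14.18\,\bar r .$$

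Summing over tasks gives $F(y)\le14.18\,\mathrm{Err}^{\rm wc}(\pi)$.

*Computation.* Bounds (12)–(14) hold with $\gamma=1$ and $V_{\max}=\sum_n\beta_n\omega_n(T)$. The integrands in $V_t$ are monotone and bounded, so Riemann sums of polynomial size evaluate them accurately enough. The analysis of Algorithm 1 therefore applies. Since $14.18/0.855<16.6$, a small constant $\delta$ gives ratio $17$. ∎

### D. Upper Bound on Regret

We return to model (1) and let the laws be unknown. Here $i=1,\dots,I$ indexes worker *types*, each with an unlimited supply of independent workers. A feasible policy hires finitely many workers almost surely, and Theorem 2 holds unchanged.

***Theorem 7:*** Suppose that all $\theta_n>0$ and that $B=bT$. There is a feasible policy that does not know the laws $\mu_i$ and satisfies, for $T\ge2$,

$$T\,\big(\mathrm{Err}-\rho\,\mathrm{OPT}\big)\le C\sqrt{T\ln T}.$$

The constant $C$ depends on $q$, $b$, $I$, $N$, the prices, and the task parameters, but not on the laws $\mu_i$.

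*Proof:* Put $M_i=Tm_i$, which does not depend on $T$. Theorem 1 with no hires gives

$$\nu\{M_0\le t\}=\kappa\sum_n\beta_n\Big(\frac{1-e^{-2\theta_nt}}{2\theta_n}\Big)^\gamma .$$

Hence $\nu$ is finite, and so is $C_0=\int M_0\,d\nu$. Let

$$\Lambda=\Big\{\lambda\ge0:\sum_ic_i\lambda_i\le b\Big\},\qquad\Phi^*=\min_{\lambda\in\Lambda}\int e^{-\lambda\cdot M}d\nu .$$

Group the hiring probabilities in (11) by type and use $(1-m_0)_+\ge1-M_0/T$. This gives

$$\Phi^*\le\rho\,\mathrm{OPT}+C_0/T.\tag{15}$$

*The policy.* Divide the horizon into $\lceil\sqrt T\rceil$ epochs of equal length $\Delta$. At the start of epoch $k$, let $K_i^k$ count the type-$i$ hires in epochs $1,\dots,k-2$. For each of these hires, the platform knows $z_i(a)$ for all $a\le\Delta$. On $\{M_0\le\Delta\}$, it can therefore form the empirical version $\hat M_i^k$ of $M_i$. Put

$$\epsilon_i^k=\min\Big\{1,\,15\sqrt{\ln T/K_i^k}\Big\},$$

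with $\hat M_i^k=0$ and $\epsilon_i^k=1$ if $K_i^k=0$. Choose $\lambda^k\in\Lambda$ to minimize

$$\int_{M_0\le\Delta}\exp\Big(-\sum_i\lambda_i\big(\hat M_i^k+\epsilon_i^kM_0\big)\Big)d\nu .$$

During epoch $k$, hire the types by independent Poisson processes of rates $\lambda_i^k$, and publish the Kalman estimate. This policy is feasible.

*Confidence bounds.* We have

$$z_i(a)=\int_0^\infty\mathbf 1\{\tau_i\le a,\ p_{i,n}>x\}\,\ell(a)e^{-\ell(a)x}\,dx .$$

So $|\hat M_i^k-M_i|$ is at most $M_0$ times the largest empirical deviation over these quadrants. For $K$ samples, the Vapnik–Chervonenkis inequality [23, Thm. 12.5] bounds the probability that this deviation exceeds $\epsilon$ by $8(K+1)^2e^{-K\epsilon^2/32}$. Take a union bound over types, tasks, and $K\le T^2$. By Markov's inequality, more than $T^2$ hires occur with probability $O(1/T)$.

Thus, with probability $1-O(1/T)$, we have $|\hat M_i^k-M_i|\le\epsilon_i^kM_0$ for all $i$ and $k$. On this event, the choice of $\lambda^k$ gives

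$$\Phi_k:=\int_{M_0\le\Delta}e^{-\lambda^k\cdot M}d\nu\le\Phi^*+2C_0\sum_i\lambda_i^k\epsilon_i^k.\tag{16}$$

*Summation.* At offset $s$ within epoch $k$, discard from (5) all hires of earlier epochs. On $\{M_0\le s\}$, the remaining product has conditional mean $e^{-\lambda^k\cdot M}$. The conditional expected loss is therefore at most $\Phi_k+\nu\{M_0>s\}$. Integrating over time and using (16), we obtain

$$T\,\mathrm{Err}\le T\Phi^*+C_0\lceil\sqrt T\rceil+2C_0\sum_i\mathbb E\sum_kD_i^k\epsilon_i^k+O(1).\tag{17}$$

Here $D_i^k$ counts the type-$i$ hires in epoch $k$. Its conditional mean and variance both equal $\Delta\lambda_i^k$.

Let $D_i^{\max}=\max_kD_i^k$. If the $j$-th type-$i$ hire falls in epoch $k$, then $K_i^k\ge j-2D_i^{\max}$. Hence

$$\sum_kD_i^k\epsilon_i^k\le2D_i^{\max}+30\Big(\ln T\sum_kD_i^k\Big)^{1/2}.$$

We have $\mathbb E\sum_kD_i^k\le bT/c_i$. Bounding the largest centered count by the Euclidean norm of all centered counts gives $\mathbb ED_i^{\max}\le b\Delta/c_i+\sqrt{bT/c_i}$. The sum in (17) is thus $O(\sqrt{T\ln T})$, and (15) completes the proof. ∎

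## VII. Conclusion

In this paper, we have shown that one constant, $\Gamma(2+q/2)$, is both the adaptivity gap and the approximation threshold for budgeted tracking of independent Wiener or OU truths. For the mean absolute error, a schedule fixed before any report arrives is within $33\%$ of every adaptive policy, whatever the laws of the workers' delays and precisions. No efficient policy can guarantee a ratio below $3\sqrt\pi/4$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several questions remain. The constant $17$ for adversarial truths is not claimed to be tight. The sharp results do not cover correlated tasks, and all results assume that each report reveals its precision. We have also taken prices as known. Since the blind schedule is described by hiring probabilities alone, it may be a useful starting point for truthful payments under a budget.
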